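# A short proof of the sample complexity dichotomy for agnostic learning under deterministic labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and Urner showed that the VC-dimension does not determine the sample complexity of agnostic learning under deterministic labels. Classes of finite diameter are learnable from $\tilde O(1/\epsilon)$ examples, all other classes need $\Omega(1/\epsilon^2)$, and both $\tilde O(d/\epsilon)$ and $\Omega(d/\epsilon^2)$ occur in every VC-dimension $d$. We give a short, self-contained proof. For the lower bound we arrange the points in oppositely labeled pairs and hide a good hypothesis in their weights. The Cauchy–Schwarz inequality and one tail bound for a sum of fair signs then give $\Omega((d+\ln(1/\delta))/\epsilon^2)$, without using any earlier lower bound. The upper bound is a single union bound, and it saves a logarithmic factor. A few more lines give the separation between proper and unrestricted learning.

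## 1. Introduction

We consider binary classification where the label is a function of the instance, but this function need not lie in the class $H$ with which the learner competes. The main result of Ben-David and Urner (2014), hereafter BU, is that there are two learning rates in this model. The *diameter* of $H$, the largest number of points on which two of its members disagree, decides between them (BU, Theorem 12). Both rates occur in every VC-dimension (BU, Theorems 7 and 9). We reprove these statements, together with their lower bound for proper learners. Table 1 lists the bounds.

**Table 1: Sample complexity under deterministic labels**

| Setting | BU | This paper |
|---|---|---|
| $d$ infinite sets are set-shattered | $\Omega(d/\epsilon^2)$, Thm. 7 | $\Omega\big(\frac{d+\ln(1/\delta)}{\epsilon^2}\big)$, Thm. 4 |
| $H_d$ (at most $d$ positive points) | $\frac d\epsilon(\ln\frac d\epsilon+\ln\frac1\delta)$, Thm. 9 | $\big\lceil\frac{d+\ln(1/\delta)}{\epsilon}\big\rceil$, Thm. 5 |
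| Diameter $k<\infty$ | $\frac k\epsilon(\ln\frac k\epsilon+\ln\frac1\delta)$, Thm. 12 | $\big\lceil\frac{\ln(2^k-1)+\ln(1/\delta)}{\epsilon}\big\rceil$, Thm. 8 |
| Infinite diameter | $\Omega(1/\epsilon^2)$, Thm. 12 | $\Omega\big(\frac{\ln(1/\delta)}{\epsilon^2}\big)$, Thm. 8 |
| Proper learning of $H_d$ | $\Omega(d/\epsilon^2)$, Thm. 13 | $\Omega\big(\frac{d+\ln(1/\delta)}{\epsilon^2}\big)$, Thm. 9 |

The difficulty lies in the lower bound. The natural construction takes a uniform marginal and slightly biased labels. We take exactly balanced labels and bias the marginal, giving a little more weight to the points where a hidden $h\in H$ is correct. Then $h$ and the labeling can be drawn *independently*, from fair signs, and the error of any fixed classifier is an *affine* function of these signs. If the learner is fed uniformly drawn points instead, it learns nothing about $h$, and its chance of success is a tail probability of a sum of fair signs. Cauchy–Schwarz transfers this estimate to the real sample.

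BU print their lower bounds with leading constant $1$, but announce them as $\Omega(\cdot)$ bounds. We prove them in the latter sense, with explicit absolute constants. Appendix A shows that their Theorem 7 cannot hold with constant $1$. Our range for the lower bounds, $\epsilon\le 1/8$ and $\delta\le 1/32$, contains the range of accuracy and confidence in their Lemma 3, on which their proof rests.

## 2. Related work

Kääriäinen (2006) proved a lower bound of order $1/\epsilon^2$ under deterministic labels for classes containing both constant functions. BU obtain $d/\epsilon^2$ in three stages. They analyze a majority learner using the coin-bias lower bound of Anthony and Bartlett (1999, Lemma 5.1). They argue that no learner beats the majority learner on average. Finally, they combine $d$ blocks by a convexity argument on the numbers of examples in the blocks. Our proof needs none of these stages.

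Ben-David, Hanneke, Mansouri and Shaeiri (2026) sharpen the rate for diameter $k$ and VC-dimension $d$ to $\tilde O(k^{1/3}d^{2/3}/\epsilon)$, which we do not reprove. Their lower bound for finite diameter labels points by biased coins, turns a learner into a test for the direction of the bias, and shows that no such test exists. For infinite diameter they appeal to the bound of BU, restated for arbitrarily large finite sets. We adopt that form of the hypothesis.

One can also imitate label noise by a random labeling of a very large domain, and then invoke the classical agnostic lower bound (Anthony and Bartlett, 1999, Theorem 5.2). This requires handling repeated points and the fluctuations of the labeling, in addition to proving the classical theorem. The argument below replaces both the reduction and that theorem.

Our tools are known. Perturbing the weights within pairs of points is the construction of Paninski (2008), and BU use it with constant labels against proper learners. Random labels on unseen points are standard in realizable lower bounds (Ehrenfeucht et al., 1989). Comparison with an uninformative experiment through Cauchy–Schwarz is a $\chi^2$ form of Fano's method; see Guntuboyina (2011), Chen et al. (2016) and Gerchinovitz et al. (2020). The learner in Section 4.2 is that of BU, and we analyze it by a union bound in the style of Blumer et al. (1987). Our contribution is the use of randomly and oppositely labeled pairs, which lets these tools apply directly to unrestricted learners. We have not seen it elsewhere.

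## 3. Definitions

We write labels as $\pm1$. Let $H$ be a nonempty class of functions from a domain $\mathcal X$ to $\{\pm1\}$. Hypotheses and singletons are assumed measurable. A distribution $P$ on $\mathcal X\times\{\pm1\}$ has *deterministic labels* if $y=l(x)$ almost surely for some function $l$. Put
$$\mathrm{Err}_P(g)=\Pr_{(x,y)\sim P}[g(x)\ne y],\qquad \mathrm{opt}_P(H)=\inf_{h\in H}\mathrm{Err}_P(h).$$
A *learner* $\mathcal A$ maps labeled samples to functions $\mathcal X\to\{\pm1\}$. It is *proper* if all its outputs lie in $H$.

**Definition 1 (Sample complexity)** *A learner $\mathcal A$ $(\epsilon,\delta)$-learns $H$ from $m$ examples if, for every $P$ with deterministic labels,*
$$\Pr_{S\sim P^m}\big[\mathrm{Err}_P(\mathcal A(S))\le \mathrm{opt}_P(H)+\epsilon\big]\ge1-\delta .$$
*We write $m^{\det}[H](\epsilon,\delta)$ for the least $m$ such that some learner does this for all sample sizes from $m$ on.*

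A *fair sign* is a uniform element of $\{\pm1\}$. Let $Z=\sum_j a_j\xi_j$, where the $\xi_j$ are independent fair signs and $\sum_j a_j^2\le v$. Then, for $t>0$,
$$\Pr[Z\ge t]\le\min\{1/2,\ e^{-t^2/(2v)}\}.\tag{1}$$
The first bound holds by symmetry. The second (Hoeffding, 1963) follows from Markov's inequality and $\mathbb E e^{\lambda Z}=\prod_j\cosh(\lambda a_j)\le e^{\lambda^2v/2}$, with $\lambda=t/v$.

## 4. Two learning rates in every VC-dimension

### 4.1. Classes with slow learning rates

Fix $0<\epsilon\le1/8$ and $0<\delta\le1/32$, and put $\gamma=4\epsilon$. Given a set $B\subseteq\mathcal X$ of $N$ points, write $\langle f,g\rangle=\frac1N\sum_{x\in B}f(x)g(x)$. The following lemma shows that it suffices to study the learner on uniformly drawn points.

**Lemma 2** *Let $\mathcal A$ $(\epsilon,\delta)$-learn $H$ from $m$ examples. Let $h\in H$ and $l:B\to\{\pm1\}$ be random, with $\langle h,l\rangle=0$ always. Independently draw $x_1,\dots,x_m$ uniformly from $B$, let $S$ consist of these points labeled by $l$, and let $q$ be the probability of the event*
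$$G=\{\langle \mathcal A(S),\,l+\gamma h\rangle\ge2\epsilon\}.$$
*If $q\le1/2$, then $48\epsilon^2m\ge\ln(1/q)+\frac12\ln(1/\delta)$.*

**Proof** For fixed $(h,l)$, let $P$ give mass $(1+\gamma h(x)l(x))/N$ to $(x,l(x))$ for each $x\in B$. The masses sum to $1$ because $\langle h,l\rangle=0$, and the labels are deterministic. Every classifier $g$ satisfies
$$1-2\,\mathrm{Err}_P(g)=\langle g,\,l+\gamma h\rangle .$$
For $g=h$ the right side is $\gamma$. So whenever $\mathrm{Err}_P(g)\le\mathrm{opt}_P(H)+\epsilon$, it is at least $\gamma-2\epsilon=2\epsilon$. Thus $G$ would have probability at least $1-\delta$ if $S$ were drawn from $P^m$. The likelihood ratio of such a sample to a uniform one is
$$L=\prod_{t=1}^m\big(1+\gamma h(x_t)l(x_t)\big).$$
Averaging over $(h,l)$ gives $\mathbb E[L\mathbf 1_G]\ge1-\delta$ and $\mathbb E[L\mathbf 1_{G^c}]\le\delta$.

Given $(h,l)$, the factors of $L$ are independent and uniform on $\{1-\gamma,1+\gamma\}$. Hence, by Cauchy–Schwarz,
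$$(1-\delta)^2\le q\,\mathbb E[L^2]=q(1+\gamma^2)^m,$$
$$(1-q)^2\le\mathbb E[L\mathbf 1_{G^c}]\,\mathbb E[1/L]\le\delta(1-\gamma^2)^{-m}.$$
Multiply the two inequalities. The left side is at least $(31/64)^2>\sqrt\delta$, and $\frac{1+\gamma^2}{1-\gamma^2}\le1+3\gamma^2$ since $\gamma\le1/2$. So $\sqrt\delta\le q\delta e^{3\gamma^2m}$, which is the claim. ■

**Definition 3 (Set-shattering, BU)** *A class $H$ set-shatters $B_1,\dots,B_d\subseteq\mathcal X$ if for each $\sigma\in\{\pm1\}^d$ some $h_\sigma\in H$ equals $\sigma_i$ throughout $B_i$, for every $i$.*

Such sets are disjoint, and they remain set-shattered when replaced by subsets.

**Theorem 4** *Let $d\ge1$, and suppose that for every $n$ the class $H$ set-shatters some $d$ sets of at least $n$ points each. (This holds if $H$ set-shatters $d$ infinite sets.) Then, for $\epsilon\le1/8$ and $\delta\le1/32$,*
$$m^{\det}[H](\epsilon,\delta)\ge\frac{d+8\ln(1/\delta)}{768\,\epsilon^2}.$$

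**Proof** Let $\mathcal A$ $(\epsilon,\delta)$-learn $H$ from $m$ examples. Choose set-shattered sets $B_1,\dots,B_d$ of the same even size, whose union $B$ has $N\ge\max\{4m/\epsilon,\ d/\epsilon^2\}$ points. Split each $B_i$ into pairs, and list all the pairs as $(u_j,u_j')$, $j\le N/2$. Draw independent fair signs $\sigma_i$ and $\tau_j$, and set
$$h=h_\sigma,\qquad l(u_j)=\tau_j,\qquad l(u_j')=-\tau_j .$$
On each pair $h$ is constant and $l$ sums to zero, so $\langle h,l\rangle=0$. With $S$ as in Lemma 2 and $g=\mathcal A(S)$,
$$\langle g,\,l+\gamma h\rangle=\sum_{j\le N/2}\tau_j\,\frac{g(u_j)-g(u_j')}{N}+\sum_{i\le d}\sigma_i\,\frac{\gamma}{N}\sum_{x\in B_i}g(x).$$

Condition on $S$. This fixes $g$ and the signs $\tau_j$ of the at most $m$ pairs that $S$ meets. Their terms contribute at most $2m/N\le\epsilon/2$. The sample points were drawn independently of the signs, so all other signs, including every $\sigma_i$, remain independent and fair. The squares of their coefficients sum to at most
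$$\frac N2\Big(\frac2N\Big)^2+d\Big(\frac\gamma d\Big)^2\le\frac{18\epsilon^2}{d}.$$
For $G$ to occur, their terms must sum to at least $3\epsilon/2$. Applying (1) and averaging over $S$, we get $q\le\min\{1/2,e^{-d/16}\}$. Lemma 2 completes the proof. ■

### 4.2. Classes that are learned by memorization

**Theorem 5** *Let $k\ge1$, and suppose that every $h\in H$ differs from a fixed classifier $h_0$ on at most $k$ points. Then, for all $\epsilon,\delta\in(0,1)$,*
$$m^{\det}[H](\epsilon,\delta)\le\Big\lceil\frac{\ln(2^k-1)+\ln(1/\delta)}{\epsilon}\Big\rceil .$$

**Proof** Let $m$ be at least the stated bound. Output the classifier $g$ that repeats the observed labels on the sample and follows $h_0$ elsewhere. Since labels are deterministic, $g$ is correct on the sampled points.

Fix $h\in H$. Any point where $g$ errs and $h$ does not is unsampled and lies in $T=\{x:h(x)\ne h_0(x)\}$. So if $\mathrm{Err}_P(g)>\mathrm{Err}_P(h)+\epsilon$, the sample misses a subset of $T$ of mass greater than $\epsilon$. As $T$ has at most $2^k-1$ nonempty subsets, this has probability at most $(2^k-1)e^{-\epsilon m}\le\delta$.

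Now let $\mathrm{Err}_P(h)$ decrease to $\mathrm{opt}_P(H)$ along a sequence in $H$. The events $\{\mathrm{Err}_P(g)>\mathrm{Err}_P(h)+\epsilon\}$ increase to $\{\mathrm{Err}_P(g)>\mathrm{opt}_P(H)+\epsilon\}$, which therefore also has probability at most $\delta$. ■

**Corollary 6** *On every infinite domain, and for every $d\ge1$, there are two classes of VC-dimension $d$ whose sample complexities are $O((d+\ln(1/\delta))/\epsilon)$ and $\Omega((d+\ln(1/\delta))/\epsilon^2)$, respectively.*

**Proof** The class $H_d$ of functions equal to $+1$ on at most $d$ points has VC-dimension $d$. Theorem 5 applies to it with $h_0\equiv-1$ and $k=d$. Next, partition $\mathcal X$ into $d$ infinite sets, and let $F_d$ consist of the $2^d$ functions that are constant on each. This class has VC-dimension $d$, and Theorem 4 applies to it. ■

### 4.3. Characterization by the diameter

**Definition 7 (Diameter, BU)** *Let $D(H)=\sup_{h,h'\in H}|\{x:h(x)\ne h'(x)\}|$.*

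A class of diameter $0$ has one member and needs no examples.

**Theorem 8 (The dichotomy of Ben-David and Urner)** *For every class $H$:*

*1.) If $1\le D(H)=k<\infty$, then for all $\epsilon,\delta\in(0,1)$,*
$$m^{\det}[H](\epsilon,\delta)\le\Big\lceil\frac{\ln(2^k-1)+\ln(1/\delta)}\epsilon\Big\rceil\le\Big\lceil\frac k\epsilon\Big(\ln\frac k\epsilon+\ln\frac1\delta\Big)\Big\rceil .$$

*2.) If $D(H)=\infty$, then for $\epsilon\le1/8$ and $\delta\le1/32$,*
$$m^{\det}[H](\epsilon,\delta)\ge\frac{\ln(1/\delta)}{96\,\epsilon^2}.$$

**Proof** For the first part, apply Theorem 5 with any $h_0\in H$, and note that $2^k-1\le k^k$. For the second, given $n$, take $h,h'\in H$ that disagree on at least $2n$ points. On some $n$ of these points $h$ is constant, and there $h'$ is the opposite constant. So $H$ set-shatters a set of $n$ points, and Theorem 4 applies with $d=1$. ■

## 5. The sample complexity of proper learners

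The learner of Theorem 5 may output a function outside the class. BU showed that for $H_d$ this is necessary for a fast rate. We recover their result by exchanging the roles of $h$ and $l$ in the proof of Theorem 4.

**Theorem 9** *Let $\mathcal X$ be infinite, $d\ge1$, $\epsilon\le1/8$ and $\delta\le1/32$. If a proper learner, such as an empirical risk minimizer, $(\epsilon,\delta)$-learns $H_d$ from $m$ examples, then*
$$m\ge\frac{d+4\ln(1/\delta)}{384\,\epsilon^2}.$$

**Proof** Let $B$ consist of $d$ disjoint pairs, and let $l\equiv+1$. Choose one point from each pair, uniformly and independently, and let $h\in H_d$ equal $+1$ exactly on the chosen points. Then $\langle h,l\rangle=0$.

In Lemma 2, the output $g\in H_d$ has $\langle g,l\rangle\le0$, so $G$ implies $\langle g,h\rangle\ge1/2$. The sample $S$ is independent of $h$. Given $S$, the quantity $\langle g,h\rangle$ is therefore a sum of $d$ independent fair signs with coefficients of absolute value at most $1/d$. By (1), $q\le\min\{1/2,e^{-d/8}\}$, and Lemma 2 gives the bound. ■

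## 6. Discussion

Both lower bounds hold for randomized learners: condition on the learner's random seed together with $S$. For fixed $\delta$, the proof of Theorem 4 uses only $O(1/\epsilon^3)$ points per block to rule out sample sizes below its bound. This is the order of the domain size in BU's Lemma 3. Our hard marginals, however, are uniform only up to factors $1\pm4\epsilon$. We thus bypass that lemma, which concerns exactly uniform marginals, and do not reprove it. Nor do we treat BU's further results on which classes have optimal empirical risk minimizers, or on unlabeled data.

## Appendix A. The leading constant in the lower bound

We show that the bound of Theorem 4 cannot be replaced by $d/\epsilon^2$, however small $\epsilon$ is. Nothing above depends on this appendix.

Consider the class $F_d$ of Corollary 6, with blocks $A_1,\dots,A_d$ of masses $p_1,\dots,p_d$, and the learner that takes a majority vote in each block. Let $\mu_i=\mathbb E[y\mathbf 1_{x\in A_i}]$, let $\hat\mu_i$ be its empirical version, and choose $s_i\in\{\pm1\}$ with $s_i\mu_i=|\mu_i|$. A vote for $-s_i$ adds $|\mu_i|$ to the excess error, and it requires $s_i\hat\mu_i\le0$. So the excess error is at most
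$$W=\sum_{i\le d}\max\{0,\ s_i(\mu_i-\hat\mu_i)\}.$$
Each $\mu_i-\hat\mu_i$ has mean zero and variance at most $p_i/m$. Hence
$$\mathbb EW=\tfrac12\sum_i\mathbb E|\mu_i-\hat\mu_i|\le\tfrac12\sum_i\sqrt{p_i/m}\le\tfrac12\sqrt{d/m}.$$

McDiarmid's (1989) inequality states that if a function $W$ of $m$ independent variables changes by at most $c$ when any one variable is changed, then $\Pr[W\ge\mathbb EW+t]\le e^{-2t^2/(mc^2)}$ for $t>0$. Here $c=2/m$. For $m\ge d/(2\epsilon^2)$ we have $\mathbb EW<3\epsilon/4$, so
$$\Pr[W>\epsilon]\le e^{-m\epsilon^2/32}\le e^{-d/64}.$$
Thus, for $\delta\le1/32$ and $d\ge64\ln(1/\delta)$, we have $m^{\det}[F_d](\epsilon,\delta)\le\lceil d/(2\epsilon^2)\rceil<d/\epsilon^2$. ■
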